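\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\ind}{\mathbb{I}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\erf}{erf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\avg}{avg}

\begin{document}
\title{Global Convergence at a Nearly Minimax Rate for Online Identification of Mixed Linear Regression with Dependent Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Liu and Guo showed that a mixed linear regression (MLR) with two symmetric or two balanced components can be identified online from any nonzero initial value, if the regressors are ergodic with a rotation-invariant limiting density. Their theorem gives no rate. Optimal rates are known for off-line methods with independent Gaussian regressors. This paper constructs a one-pass algorithm that is globally convergent and nearly optimal in finite time for dependent data. In dimension $d$ it needs $O(d^2)$ memory and, on average, $O(d^2)$ operations per sample. The regressors may be non-stationary and generated by feedback; we require a conditional small-ball property and bounded sample covariances. For the symmetric model with arbitrary labels, the error matches the minimax rate in the sample size, the dimension and the signal-to-noise ratio up to logarithmic factors, once the sample size is nearly linear in $d$. For two separated components, neither symmetry nor balance is needed. For ergodic regressors we prove almost sure convergence with a rate and without rotation invariance, and in the symmetric model a recursive refinement attains the Cram\'er--Rao bound of the balanced mixture.
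\end{abstract}

\begin{IEEEkeywords}
Mixed linear regression, online identification, dependent data, global convergence, minimax rate.
\end{IEEEkeywords}

\section{Introduction}
In a mixed linear regression (MLR), each output is produced by one of several linear sub-models, and the index of that sub-model is not observed \cite{quandt}. Switched and piecewise affine systems have this form. In such systems the data arrive sequentially, and the regressor usually depends on earlier outputs. One would therefore like an algorithm that reads each sample once, starts anywhere, tolerates feedback, and uses about as few samples as the best off-line method.

The off-line theory is mostly concerned with independent and identically distributed (i.i.d.) Gaussian regressors. For two symmetric components, the expectation-maximization (EM) algorithm was shown to converge locally in \cite{bwy} and globally in \cite{kwon19}. Chen, Yi and Caramanis \cite{cyc} determined the minimax rate up to logarithms. With $n$ samples in dimension $d$, noise variance $\sigma^2$ and parameters $\pm\beta^*$, it is
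\begin{equation}\label{minimax}
\sigma\min\Big\{\Big(\frac dn\Big)^{1/4},\ \Big(1+\frac{\sigma}{\|\beta^*\|}\Big)\Big(\frac dn\Big)^{1/2}\Big\}.
\end{equation}
Their convex program attains (\ref{minimax}) within a factor $\log^4n$ for Gaussian regressors and balanced labels. For other sub-Gaussian regressors their analysis needs about $d^{3/2}$ samples, a loss which they believed to be avoidable. Kwon, Ho and Caramanis \cite{khc} proved that batch EM also attains (\ref{minimax}) up to logarithms for Gaussian regressors. For recent progress on many components, see \cite{poly}.

For dependent data the closest work is that of Liu, Liu and Guo \cite{llg23}. They proved that an online EM algorithm with cost $O(d^2)$ per sample converges almost surely to $\beta^*$ or $-\beta^*$ from any nonzero initial value. The regressors are assumed asymptotically stationary and ergodic with a rotation-invariant limiting density, possibly after whitening. They extended this to two asymmetric components with equal weights. The same authors later obtained local results for several components \cite{llg24}. In \cite{llg25} they treated the symmetric model with unequal weights, without stationarity or persistent excitation. Under persistent excitation that result bounds the error by $O(n^{-1/6+\epsilon})$ at best.

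These results leave three gaps. First, the online guarantees are asymptotic, and they do not say how many samples are needed as a function of $d$ and the signal-to-noise ratio (SNR). Second, global convergence rests either on rotation invariance or on a fixed imbalance of the labels, and the asymmetric unbalanced model is listed as open in \cite{llg23}. Third, a finer analysis of the algorithm of \cite{llg23} cannot give (\ref{minimax}), because that algorithm can be slower than every power of $n$ (Proposition \ref{slow}).

We address these gaps with a different recursion. The contributions are as follows.
\begin{itemize}
\item For the symmetric model with arbitrary labels, one pass attains (\ref{minimax}) up to logarithmic factors, from any initial value, after a number of samples nearly linear in $d$ (Theorem \ref{t1}). No stationarity, mixing or distributional symmetry of the regressors is used. We know of no earlier bound of this kind for dependent regressors, even off-line.
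\item The same algorithm converges almost surely for ergodic regressors with finite fourth moment and any limiting density. The rate is $O(n^{-1/2}\log n)$ if $\beta^*\neq0$, and a recursive refinement is then asymptotically efficient (Theorem \ref{t2}).
\item The finite-time and almost sure bounds extend to any two distinct components, with unbalanced or state-dependent labels (Theorem \ref{t3}).
\end{itemize}

Several ingredients come from earlier work. The quadratic parametrization is that of \cite{vidal,cyc}, and bias corrections for it were used in \cite{hld}. Restarted mirror descent with low-rank truncation was analyzed for i.i.d. data and known problem constants in \cite{jkt}. The inner update is the matrix exponentiated gradient of \cite{trw}. Our rule for enlarging the search radius follows the spirit of expanding truncations \cite{chen} and of the certificates in \cite{ch}. The excitation condition is a quadratic version of the block martingale small-ball condition of \cite{smtjr}. The step specific to MLR is a bounded innovation whose mean has the correct sign and size at every SNR. Its boundedness lets us control the updates by the sample covariance alone, so that only scalar martingales have to be estimated.

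Section \ref{sec:pf} formulates the problem and Section \ref{sec:alg} describes the algorithms. Section \ref{sec:res} states the results, Section \ref{sec:proof} proves them, and Section \ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:pf}
\subsection{Basic Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\langle A,B\rangle=\tr(AB)$ for symmetric matrices. Functions of symmetric matrices are defined through their eigenvalues. The symbol $\avg$ denotes an arithmetic mean and $\ind$ an indicator. We put $u_\pm=\max\{\pm u,0\}$, $\erf(x)=\frac2{\sqrt\pi}\int_0^xe^{-t^2}dt$ and $\dist(\beta,\beta')=\min\{\|\beta-\beta'\|,\|\beta+\beta'\|\}$.

\subsection{Problem Statement}
For $k\ge0$ we observe $\phi_k\in\R^d$ and
\begin{equation}\label{model}
y_{k+1}=\mu_k+w_{k+1},\qquad \mu_k=(\theta_1^*+z_k\theta_2^*)^\top\phi_k ,
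\end{equation}
where $z_k\in\{1,-1\}$ is a hidden label and $w_{k+1}$ is noise. The two sub-models have the unknown parameters $\beta_1^*=\theta_1^*+\theta_2^*$ and $\beta_2^*=\theta_1^*-\theta_2^*$. We treat two problems together and distinguish them by a flag $\iota$.
\begin{itemize}
\item In the \emph{symmetric model} ($\iota=0$), it is known that $\theta_1^*=0$. We write $\beta^*=\theta_2^*$, which may vanish.
\item In the \emph{general model} ($\iota=1$), $\theta_1^*$ is unknown and $\beta_1^*\ne\beta_2^*$.
\end{itemize}
The goal is to estimate the parameters at each time $n$, up to their order, from the samples with $k<n$ and without storing them.

\section{Online Identification Algorithms}\label{sec:alg}
\subsection{A Bounded Innovation}
Let
\[
\mathcal X(\theta_1,\theta_2)=\begin{bmatrix}0&\theta_1^\top\\ \theta_1&\theta_2\theta_2^\top-\theta_1\theta_1^\top\end{bmatrix},\qquad X^*=\mathcal X(\theta_1^*,\theta_2^*).
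\]
For any symmetric matrix $X$ of order $d+1$, let $\theta\in\R^d$ and $K\in\R^{d\times d}$ be its lower left and lower right blocks. Let $\tilde\theta,\tilde K$ be the same blocks of $\Delta=X^*-X$. Put $a_k=\theta^\top\phi_k$ and $u_k=a_k^2+\phi_k^\top K\phi_k$. Since $(\mu_k-\theta_1^{*\top}\phi_k)^2=(\theta_2^{*\top}\phi_k)^2$ for either label, the residual
\begin{equation}\label{res}
e_k:=(\mu_k-a_k)^2-u_k=2\mu_k\tilde\theta^\top\phi_k+\phi_k^\top\tilde K\phi_k
\end{equation}
is linear in $\Delta$. To detect its sign from a noisy output, define
\begin{equation}\label{psi}
\psi(y,u)=\erf\Big(\frac{|y|-\sqrt{u_+}}{\sqrt2\sigma}\Big)+\erf\Big(\frac{|y|+\sqrt{u_+}}{\sqrt2\sigma}\Big)-1+\min\Big\{1,\frac{u_-}{\sigma^2}\Big\}.
\end{equation}
For $u\ge0$ this equals $2P(|\sqrt u+w'|\le|y|)-1$ with $w'\sim\mathcal N(0,\sigma^2)$. Let $\psi'$ be the derivative in $y$, set to zero at $y=0$. The update direction is
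\begin{equation}\label{g}
g_k(X)=\begin{bmatrix}0&\xi_k\phi_k^\top\\ \xi_k\phi_k&\psi_k\phi_k\phi_k^\top\end{bmatrix},\qquad \xi_k=\iota\,(y_{k+1}\psi_k-\sigma^2\psi_k'),
\end{equation}
where $\psi_k$ and $\psi_k'$ are evaluated at $(y_{k+1}-a_k,u_k)$. The term $\sigma^2\psi'_k$ removes the bias caused by using $y_{k+1}$ in place of $\mu_k$.

\subsection{The Multistage Recursion}
Fix integers $b\ge d$ and $J\ge1$, and a confidence level $\delta\in(0,1)$. Stage $j\ge0$ reads $N_j$ consecutive batches of $b_j$ samples each, where
\begin{equation}\label{sched}
\ell_j=j+\Big\lceil\log\frac{8(d+1)}\delta\Big\rceil,\quad b_j=b+2\ell_j,\quad \eta_j=2^{-j/(2J)},\quad N_j=\Big\lceil\frac{\ell_j}{\eta_j^2}\Big\rceil,\quad \rho_j=\sigma^2\eta_j .
\end{equation}
For the $i$th batch $\B_i$ of a stage, put
\[
S_i=\avg_{k\in\B_i}\phi_k\phi_k^\top,\qquad Y_i=\Big(\avg_{k\in\B_i}y_{k+1}^2\Big)^{1/2},\qquad \gamma_i=2\|S_i\|+\iota\|S_i\|^{1/2}(2Y_i+21\sigma).
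\]
Let $\Pi(X)$ be obtained from $X$ by setting the upper left entry to zero and keeping only the two eigenvalues of $K$ of largest modulus.

\begin{algorithm}[ht]
\caption{Online identification of the MLR (\ref{model})}\label{alg}
\begin{algorithmic}[1]
\STATE Choose any $\theta_{0,1},\theta_{0,2}$, with $\theta_{0,1}=0$ if $\iota=0$. Set $\hat X_0=\mathcal X(\theta_{0,1},\theta_{0,2})$.
\FOR{$j=0,1,2,\dots$}
\STATE $\rho\leftarrow\rho_j$, $A\leftarrow0$, $v\leftarrow0$.
\FOR{$i=1,\dots,N_j$}
\STATE $X_i=\hat X_j+\rho\,\sinh(A)/\tr\cosh(A)$.
\STATE Read the batch $\B_i$ and form $G_i=\avg_{k\in\B_i}g_k(X_i)$ and $\gamma_i$.
\STATE $A\leftarrow A+\eta_jG_i$, $v\leftarrow v+\eta_j^2\gamma_i^2$.
\STATE If $\|A\|>5(\ell_j+v)$, then $\rho\leftarrow2\rho$, $A\leftarrow0$, $v\leftarrow0$.
\ENDFOR
\STATE $\hat X_{j+1}=\Pi(\avg_iX_i)$, with blocks $\hat\theta$ and $\hat K$.
\STATE Until the next stage ends, let $\theta_{n,1}=\hat\theta$, and let $\theta_{n,2}$ be a top eigenvector of $Z=\hat K+\hat\theta\hat\theta^\top$ of length $\sqrt{\lambda_{\max}(Z)_+}$ whose inner product with the previous value is nonnegative.
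\ENDFOR
\STATE Outputs: $\beta_{n,1}=\theta_{n,1}+\theta_{n,2}$ and $\beta_{n,2}=\theta_{n,1}-\theta_{n,2}$; if $\iota=0$, $\beta_n=\theta_{n,2}$.
\end{algorithmic}
\end{algorithm}

All averages in Algorithm \ref{alg} are accumulated recursively, so the memory is $O(d^2)$. Each batch contains more than $d$ samples and needs a bounded number of eigendecompositions. Counting these as $O(d^3)$ each, the average cost per sample is $O(d^2)$. The algorithm uses no bound on the parameters or on the regressors.

\subsection{Refinement for the Symmetric Model}
Let $r(y,a)=y\tanh(ay/\sigma^2)-a$ be the EM innovation of \cite{llg23}, and let $\cJ(a)=\sigma^{-2}\E\, r(a+w,a)^2$ with $w\sim\mathcal N(0,\sigma^2)$. With $\bar a_k=\beta_k^\top\phi_k$ and any $\hat\beta_0$ and $P_0>0$, set
\begin{equation}\label{refine}
\begin{aligned}
P_{k+1}^{-1}&=P_k^{-1}+\cJ(\bar a_k)\phi_k\phi_k^\top,\\
\hat\beta_{k+1}&=\hat\beta_k+P_{k+1}\phi_k\big[r(y_{k+1},\bar a_k)+\cJ(\bar a_k)(\bar a_k-\hat\beta_k^\top\phi_k)\big].
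\end{aligned}
\end{equation}
This is a recursive form of the classical one-step estimator \cite{vdv}. By the matrix inversion lemma, it also needs $O(d^2)$ operations per sample.

\section{Main Results}\label{sec:res}
\subsection{Assumptions}
\begin{assumption}\label{a1}
There is a filtration $\{\F_k\}$ to which $\phi_k,z_k,w_k$ are adapted, and $w_{k+1}\sim\mathcal N(0,\sigma^2)$ is independent of $\F_k$. The value $\sigma>0$ is known.
\end{assumption}
We use either of two excitation conditions. For $z=\pm1$, put $I_k(z)=1$ in the symmetric model and $I_k(z)=\ind\{z_k=z\}$ in the general model. Thus neither condition restricts the labels of the symmetric model.
\begin{assumption}\label{a2}
There are an integer $h\ge1$ and $\kappa,p\in(0,1]$ such that, for all $t\ge0$, $z=\pm1$ and all $\F_t$-measurable symmetric $H$ with $\|H\|=1$,
\[
\frac1h\sum_{k=t+1}^{t+h}\E\big[I_k(z)\,\ind\{|\phi_k^\top H\phi_k|\ge\kappa\}\,\big|\,\F_t\big]\ge p\quad\text{a.s.}
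\]
\end{assumption}
\begin{assumption}\label{a3}
There is a stationary ergodic process $(\bar\phi_k,\bar I_k)$ such that the time average of every bounded continuous function of finitely many consecutive terms of $(\phi_k,I_k)$ converges a.s. to its expectation under that process. Moreover, $P(\bar I_0(z)=1,\ \bar\phi_0^\top H\bar\phi_0\neq0)>0$ for $z=\pm1$ and all symmetric $H\ne0$.
\end{assumption}
The asymptotic statements also use the moment condition
\begin{equation}\label{mom}
\limsup_{n\to\infty}\frac1n\sum_{k<n}\|\phi_k\|^4<\infty\quad\text{a.s.}
\end{equation}
\begin{remark}\label{compare}
A nonzero quadratic form vanishes only on a Lebesgue null set. Hence the last part of Assumption \ref{a3} holds whenever $\bar\phi_0$ has a density and, in the general model, both labels have positive probability. Assumption \ref{a3} and (\ref{mom}) therefore cover the data conditions of \cite{llg23}, with rotation invariance and balance removed. Here we read ergodicity in its usual sense, as applying to functions of consecutive samples; Definition 1 of \cite{llg23} mentions only averages of the sequence itself. A nonsingular covariance alone would not suffice: regressors in $\{\pm1\}^2$ cannot distinguish $\beta^*=(1,0)^\top$ from $(0,1)^\top$ under balanced labels \cite{cyc}.
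\end{remark}
The finite-time bounds involve the observable quantity $L_j=(\avg_i\|S_i\|^2)^{1/2}$, the mean being over the batches of stage $j$, and
\begin{equation}\label{eps}
\lambda_n=J\log\frac{2nd}\delta,\quad \varepsilon_n=\sqrt{\frac{J\lambda_n(b+\lambda_n)}n},\quad q=\log\Big(e+\frac{\|\hat X_0-X^*\|_*}{\sigma^2}\Big),\quad \chi=\log\Big(2+\frac{\|\theta_2^*\|}\sigma\Big).
\end{equation}

\subsection{Performance for the Symmetric Model}
\begin{theorem}\label{t1}
Let $\iota=0$, let Assumptions \ref{a1} and \ref{a2} hold with $h\le b$, and let $L\ge1$. There is a constant $C$, depending only and polynomially on $L$, $1/\kappa$ and $1/p$, such that for any initial value the following holds with probability at least $1-\delta$. At every time $n$ for which
\begin{equation}\label{burn}
\varepsilon_n^{-2}\ge C(Jq)^{12}\,2^{q/J}\quad\text{and}\quad L_j\le L\ \text{for all completed stages},
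\end{equation}
we have
\begin{equation}\label{main}
\dist(\beta_n,\beta^*)\le C\chi\,\sigma\min\Big\{\varepsilon_n^{1/2},\ \Big(1+\frac\sigma{\|\beta^*\|}\Big)\varepsilon_n\Big\}.
\end{equation}
\end{theorem}
\begin{remark}
Suppose $h=O(d)$ and take $b=O(d)$. Then $\varepsilon_n$ is $\sqrt{d/n}$ up to logarithms, and (\ref{main}) matches (\ref{minimax}). If the SNR and $\|\beta_0\|/\sigma$ are bounded, $J=1$ and $\log(n/\delta)\le d$, then $n\ge Cd\log(n/\delta)$ samples suffice and $\varepsilon_n$ has order $\sqrt{d\log(n/\delta)/n}$. For a large SNR or a remote initial value, choosing $J$ of order $q$ keeps the required sample size at $d$ times a polylogarithm.
\end{remark}
The lower bound is due to \cite{cyc}, where it is stated over pairs $(\beta_1^*,\beta_2^*)$. For completeness we record the symmetric version and prove it in the Appendix. The choice $\omega=\sigma(d/n)^{1/4}$ gives the first branch of (\ref{minimax}).
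\begin{proposition}\label{lower}
Let the regressors be i.i.d. $\mathcal N(0,I)$, and let the labels be i.i.d., balanced and independent of them. There are absolute constants $c,d_0>0$ such that, for $n\ge d\ge d_0$ and $\omega\ge\sigma(d/n)^{1/4}$, every estimator has error at least $c\sigma(1+\sigma/\omega)\sqrt{d/n}$ in $\dist$ with probability at least $1/2$, for some $\beta^*$ of norm $\omega$.
\end{proposition}
In the next two examples, verified in the Appendix, the constants do not depend on $d$, and $\sup_jL_j\le L$ holds with probability at least $1-\delta$.
\begin{example}\label{ex1}
Let $\phi_0=0$ and $\phi_{k+1}=T\phi_k+\pi_k+\nu_{k+1}$ with $c_T=\sum_{l\ge0}\|T^l\|<\infty$. Here $\pi_k$ is any feedback, measurable with respect to $\F_k$ and $w_{k+1}$, with $\|\pi_k\|\le c_\pi$. The innovation $\nu_{k+1}\sim\mathcal N(0,I)$ is independent of $(\F_k,w_{k+1})$. One may take $h=1$, $\kappa=1/6$, $p=1/2$ and $L=c_T^2(4+c_\pi)^2$.
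\end{example}
\begin{example}\label{ex2}
Let $\phi_{k+1}$ be independent of $\F_k$, and let all regressors have i.i.d. centered sub-Gaussian entries with variance one and fourth moment larger than one. Then $h=1$, and $\kappa,p,L$ depend only on the law of an entry. For Gaussian noise, this removes the $d^{3/2}$ sample requirement of \cite{cyc}.
\end{example}
The asymptotic result holds for every choice of $b$, $J$ and $\delta$.
\begin{theorem}\label{t2}
Let $\iota=0$, and let Assumption \ref{a1}, condition (\ref{mom}), and either Assumption \ref{a2} or Assumption \ref{a3} hold.
\begin{enumerate}
\item[(a)] For any initial value, $\beta_n$ converges a.s. to a limit $\beta_\infty\in\{\beta^*,-\beta^*\}$. Almost surely, $\|\beta_n-\beta_\infty\|$ is $O(n^{-1/2}\log n)$ if $\beta^*\neq0$, and $O(n^{-1/4}\sqrt{\log n})$ if $\beta^*=0$.
\item[(b)] If Assumption \ref{a3} holds and $\beta^*\ne0$, then $M=\E[\cJ(\beta^{*\top}\bar\phi_0)\bar\phi_0\bar\phi_0^\top]$ is positive definite, and $\sqrt n(\hat\beta_n-\beta_\infty)$ converges in distribution to $\mathcal N(0,\sigma^2M^{-1})$.
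\end{enumerate}
\end{theorem}
For independent balanced labels the score of one sample is $\phi\,r(y,\beta^\top\phi)/\sigma^2$, so $\sigma^2M^{-1}$ is the Cram\'er--Rao bound. The following fact, proved in the Appendix, shows that the rates above require a change of algorithm. The related slowness of batch EM at low SNR is described in \cite{khc}.
\begin{proposition}\label{slow}
Let $d=1$, $\sigma=1$ and $\beta^*=0$, and let the regressors be i.i.d. $\mathcal N(0,1)$ and independent of the noise. From any nonzero initial value, the iterates $\beta_k^{\rm EM}$ of \cite[Algorithm 1]{llg23} satisfy $\sum_{k\ge1}(\beta^{\rm EM}_k)^2/k=\infty$ a.s. In particular, they are not $O(k^{-\epsilon})$ for any $\epsilon>0$.
\end{proposition}

\subsection{Performance for the General Model}
\begin{theorem}\label{t3}
Let $\iota=1$, let Assumption \ref{a1} hold, and take any initial values.
\begin{enumerate}
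\item[(a)] Let Assumption \ref{a2} hold with $h\le b$, and let $L\ge1$. There is a constant $C$, depending only and polynomially on $L$, $1/\kappa$, $1/p$, $B=\|\beta_1^*\|+\|\beta_2^*\|+\sigma$ and $1/\|\beta_1^*-\beta_2^*\|$, such that with probability at least $1-\delta$, at every time $n$ satisfying (\ref{burn}),
\[
\|\theta_{n,1}-\theta_1^*\|+\dist(\theta_{n,2},\theta_2^*)\le C\chi\,\sigma\varepsilon_n .
\]
\item[(b)] Let (\ref{mom}) and either Assumption \ref{a2} or Assumption \ref{a3} hold. Then $(\beta_{n,1},\beta_{n,2})$ converges a.s. to $(\beta_1^*,\beta_2^*)$ or to $(\beta_2^*,\beta_1^*)$, with error $O(n^{-1/2}\log n)$.
\end{enumerate}
\end{theorem}
\begin{remark}
The constant in (a) stays bounded as $\sigma\to0$, and the order $\sigma\sqrt{d/n}$ is optimal by Proposition \ref{lower}. Both examples remain valid, with $p$ replaced by $pp_0$, if each label has conditional probability at least $p_0$ given the past and the current regressor. These probabilities may vary with time and with the state.
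\end{remark}

\section{Proofs of the Main Results}\label{sec:proof}
Below, $C$ and $\Gamma$ denote constants with the dependence stated in Theorem \ref{t1} if $\iota=0$, and in Theorem \ref{t3} if $\iota=1$. In the asymptotic arguments they may also depend on the limiting process and the sample path. The value of $C$ may change from line to line.

\subsection{Preliminary Lemmas}
The proofs of the first four lemmas are in the Appendix. Let $m(\mu,u)=\E\psi(\mu+w,u)$ with $w\sim\mathcal N(0,\sigma^2)$.
\begin{lemma}\label{l1}
We have $|\psi|\le2$ and $|\psi'|\le2/\sigma$, and the range of $\psi(\cdot,u)$ has length at most $2$. For all real $\mu$ and $u$, with $e=\mu^2-u$,
\[
m(\mu,u)\,e\ge\frac{|e|}8\min\Big\{1,\frac{|e|}{\sigma(\sigma+|\mu|)}\Big\}.
\]
\end{lemma}
\begin{lemma}\label{l2}
Let $X$ be $\F_k$-measurable, with $\theta=0$ if $\iota=0$. Put $m_k=m(\mu_k-a_k,u_k)$ and $c_k=|e_k|+16\sigma|\tilde\theta^\top\phi_k|$. For every $\F_k$-measurable $\lambda$,
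\[
\E\big[\exp\{\lambda(m_ke_k-\langle g_k(X),\Delta\rangle)\}\,\big|\,\F_k\big]\le\exp(\lambda^2c_k^2/2).
\]
\end{lemma}
\begin{lemma}\label{l3}
The function $\Phi(A)=\log\tr\cosh(A)$ satisfies $\Phi(A)\ge\|A\|-\log2$ and, for symmetric $A$ and $H$,
\[
\Phi(A+H)\le\Phi(A)+\langle\sinh(A),H\rangle/\tr\cosh(A)+\|H\|^2/2 .
\]
\end{lemma}
\begin{lemma}\label{l4}
Let $Z$ be symmetric with $\|Z-\beta\beta^\top\|\le E$, and let $\beta'$ be a top eigenvector of $Z$ of length $\sqrt{\lambda_{\max}(Z)_+}$. Then $\dist(\beta',\beta)\le\min\{2\sqrt E,\,4E/\|\beta\|\}$.
\end{lemma}
We also need two properties of the schedule. First, $N_j\le2^j\ell_j\le e^{\ell_j}$, so
\begin{equation}\label{sum}
N_je^{-b_j}\le e^{-\ell_j},\qquad 4\sum_{j\ge0}e^{-\ell_j}\le\delta .
\end{equation}
Second, let $t_j$ be the time at which stage $j$ starts. Since $N_l\le2\ell_l\eta_l^{-2}$ and $1-2^{-1/J}\ge1/(2J)$,
\begin{equation}\label{time}
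t_{j+1}\le4J\ell_jb_j\eta_j^{-2}\le4JN_jb_j .
\end{equation}
If $n\ge1$ and $t_j\le n<t_{j+1}$, then $n\ge2^{(j-1)/J}$. Hence $\ell_j\le C\lambda_n$, and (\ref{time}) gives
\begin{equation}\label{eta}
\eta_j\le C\varepsilon_n .
\end{equation}

\subsection{Analysis of One Stage}
Put
\[
E_j=\|X^*-\hat X_j\|_*,\quad R_j=5(E_j+\rho_j),\quad Q_j=3+\log_2(1+E_j/\rho_j),\quad s=\sigma(\sigma+\|\theta_2^*\|).
\]
In this subsection we drop the index $j$ from $E,R,Q,\ell,\eta,N$. Let $\Delta_i=X^*-X_i$, with blocks $\tilde\theta_i,\tilde K_i$, and let $|\Delta_i|=\max\{\|\tilde\theta_i\|,\|\tilde K_i\|\}\le\|\Delta_i\|_*$. For $k\in\B_i$, the quantities $a_k,e_k,m_k,c_k$ are evaluated at $X_i$. If $\iota=0$, the first row of every iterate vanishes, so $\tilde\theta_i=0$.

The first estimate needs no excitation. Its terms $m_ke_k$ are nonnegative by Lemma \ref{l1} and (\ref{res}).
\begin{lemma}\label{l5}
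Under Assumption \ref{a1}, there is an event $\Omega_j$ of probability at least $1-3e^{-\ell_j}$ on which $\|\Delta_i\|_*\le R$ for all $i$, and
\begin{equation}\label{drift}
\bar D:=\avg_i\avg_{k\in\B_i}m_ke_k\le CR\eta\,(Q+L_j^2).
\end{equation}
\end{lemma}
\begin{proof}
\textbf{Step 1: Bounds for a batch.} Since $|\xi_k|\le2\iota(|y_{k+1}|+\sigma)$, the Schwarz inequality gives
\[
\|G_i\|\le2\|S_i\|+\iota\|S_i\|^{1/2}(2Y_i+2\sigma)\le\gamma_i .
\]
A chi-square variable with $l$ degrees of freedom exceeds $5l$ with probability at most $e^{-l}$ \cite{lm}. By (\ref{sum}), outside an event of probability $e^{-\ell}$ we have $\avg_{k\in\B_i}w_{k+1}^2\le5\sigma^2$ for all $i$. In that case $(\avg_{k\in\B_i}\mu_k^2)^{1/2}\le Y_i+\sqrt5\sigma$. Expanding $\tilde K_i$ in its eigenvectors, we obtain from (\ref{res})
\begin{equation}\label{ck}
\frac1{b_j}\Big(\sum_{k\in\B_i}c_k^2\Big)^{1/2}\le\avg_{k\in\B_i}c_k\le\|S_i\|\|\tilde K_i\|_*+\|S_i\|^{1/2}\|\tilde\theta_i\|(2Y_i+21\sigma)\le\gamma_i\|\Delta_i\|_* .
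\end{equation}
On the same event $Y_i\le B\|S_i\|^{1/2}+3\sigma$, so $\avg_i\gamma_i^2\le C(1+L_j^2)$. If $\iota=0$, we have simply $\avg_i\gamma_i^2=4L_j^2$.

\textbf{Step 2: A pathwise inequality.} Call a maximal set of batches with the same radius $\rho$ a \emph{run}. Consider an initial segment of a run, and let $A,v$ be the values after its last update, before any reset. Sum Lemma \ref{l3} over the segment and use $\Phi(0)+\log2\le\ell$. This gives
\[
\rho(\|A\|-\ell)\le\eta\sum_i\langle G_i,X_i-\hat X_j\rangle+\rho v/2 .
\]
Now $X_i-\hat X_j=(X^*-\hat X_j)-\Delta_i$ and $\eta\sum_iG_i=A$. Therefore
\begin{equation}\label{regret}
\eta\sum_i\langle G_i,\Delta_i\rangle\le\rho(\ell+v/2)+(E-\rho)\|A\| .
\end{equation}

\textbf{Step 3: The radius stops growing.} Let $\bar\rho$ be the smallest number $2^l\rho_j$, $l\ge0$, that is at least $2E$. It is $\F_{t_j}$-measurable, and $\bar\rho\le\max\{\rho_j,4E\}$. We always have $\|X_i-\hat X_j\|_*\le\rho$. Hence $\|\Delta_i\|_*\le3\bar\rho/2$ in a run of radius $\bar\rho$.

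By Lemma \ref{l2}, for any adapted $\lambda_k$ the exponential of the partial sums of
\[
\lambda_k\big(m_ke_k-\langle g_k(X_i),\Delta_i\rangle\big)-\lambda_k^2c_k^2/2
\]
over the stage is a nonnegative supermartingale starting at one. By Ville's inequality, all these partial sums are at most $\ell$ with probability at least $1-e^{-\ell}$. Take $\lambda_k=2\eta/(3\bar\rho b_j)$ while the radius equals $\bar\rho$, and $\lambda_k=0$ otherwise. By (\ref{ck}) and $m_ke_k\ge0$, on every initial segment of that run
\[
\eta\sum_i\langle G_i,\Delta_i\rangle\ge-\tfrac32\bar\rho\,(\ell+v/2).
\]
Together with (\ref{regret}) and $E\le\bar\rho/2$, this yields $\|A\|\le5(\ell+v/2)$. So the radius is never doubled beyond $\bar\rho$. Consequently there are at most $Q$ runs, and $\|\Delta_i\|_*\le E+\bar\rho\le R$ throughout the stage.

\textbf{Step 4: Summation over the runs.} The test in line 8 did not trigger a reset before the last update of a run, and that update has norm at most $\sqrt v$. Hence $\|A\|\le5(\ell+v)+\sqrt v\le6(\ell+v)$ at the end of each run. The right side of (\ref{regret}) is then at most $(\rho+6E)(\ell+v)\le2R(\ell+v)$. With $V=\eta^2\sum_{i=1}^N\gamma_i^2$, summation gives
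\[
\eta\sum_{i=1}^N\langle G_i,\Delta_i\rangle\le2R(Q\ell+V).
\]
Apply Ville's inequality again, with $\lambda_k=\eta/(Rb_j)$ on the whole stage. Outside a further event of probability $e^{-\ell}$,
\[
\eta N\bar D\le\eta\sum_{i=1}^N\langle G_i,\Delta_i\rangle+R(\ell+V/2)\le3R(Q\ell+V).
\]
Since $\ell\le\eta^2N$, we get $\bar D\le3R\eta(Q+\avg_i\gamma_i^2)$, which implies (\ref{drift}).
\end{proof}

We next relate the residuals to the parameter error. Let $c_*=1$ if $\iota=0$, and $c_*=(1+(1+2B)/\|\theta_2^*\|)^{-1}$ if $\iota=1$. Put $x_i=\min\{1,|\Delta_i|/R\}$. Let $f_i$ be the fraction of $k\in\B_i$ for which $|e_k|\ge\kappa c_*|\Delta_i|$. We need an inequality of the form
\begin{equation}\label{exc}
\avg_ix_if_i\ge\alpha\avg_ix_i-\zeta_j .
\end{equation}
\begin{lemma}\label{l6}
(a) Under Assumption \ref{a2}, if $b_j>h$, then (\ref{exc}) holds with $\alpha=p/4$ and $\zeta_j=\eta_j^2$, with probability at least $1-e^{-\ell_j}$.

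(b) Under Assumption \ref{a3}, there is $\kappa\in(0,1]$ such that a.s. (\ref{exc}) holds for all $j$ with $\alpha=\kappa$ and some $\zeta_j\to0$.
\end{lemma}
\begin{proof}
For $z=\pm1$, let $\beta^z=\theta_1^*+z\theta_2^*$ and $H_z=\tilde K_i+\beta^z\tilde\theta_i^\top+\tilde\theta_i(\beta^z)^\top$. By (\ref{res}), $e_k=\phi_k^\top H_z\phi_k$ whenever $I_k(z)=1$. We claim that $\max_z\|H_z\|\ge c_*|\Delta_i|$. For $\iota=0$ this is trivial. For $\iota=1$, it follows from $\|H_1-H_{-1}\|\ge2\|\theta_2^*\|\|\tilde\theta_i\|$ and $\|\tilde K_i\|\le\|H_z\|+2B\|\tilde\theta_i\|$. Normalizing the larger $H_z$, we find a label $z$ and a symmetric $H$ of norm one, both determined at the start of $\B_i$, such that
\begin{equation}\label{fi}
f_i\ge\avg_{k\in\B_i}I_k(z)\,\ind\{|\phi_k^\top H\phi_k|\ge\kappa\}.
\end{equation}
If $|\Delta_i|=0$, then $f_i=1$ and any choice works.

(a) After its first sample, the batch contains $\lfloor(b_j-1)/h\rfloor$ disjoint windows of length $h$. They cover at least $\max\{h,b_j-h\}\ge b_j/2$ samples. So the conditional mean of $f_i$ at the start of the batch is at least $p/2$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the conditional mean of $e^{-x_if_i}$ is at most $e^{-px_i/4}$. Thus $\E\exp\sum_i(px_i/4-x_if_i)\le1$. Markov's inequality and $\ell/N\le\eta^2$ give the claim.

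(b) The function $F_{H,z}(\phi,I)=I(z)\min\{1,|\phi^\top H\phi|\}/(1+\|\phi\|^2)$ is continuous, takes values in $[0,1]$, and is $1$-Lipschitz in $H$. By compactness, the minimum of $\E F_{H,z}(\bar\phi_0,\bar I_0)$ over $\|H\|=1$ and $z=\pm1$ is positive. Call it $2\kappa$. For an integer $l\ge1$, define
\[
W_{t,l}=\Big(2\kappa-\min_{H,z}\avg_{t\le k<t+l}F_{H,z}(\phi_k,I_k)\Big)_+ .
\]
This is a bounded continuous function of $l$ consecutive terms, so its time average converges a.s. to its stationary mean $\omega_l$. The ergodic theorem, applied on a finite net of matrices $H$, and bounded convergence show that $\omega_l\to0$ as $l\to\infty$.

By (\ref{fi}), $f_i\ge\avg_{k\in\B_i}F_{H,z}(\phi_k,I_k)-\kappa$. For $b_j\ge l$, the batch contains more than $b_j-l$ sliding windows of length $l$, and each sample lies in at most $l$ of them. Hence
\[
(\kappa-f_i)_+\le2\kappa l/b_j+\avg_{t\in\B_i}W_{t,l}.
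\]
Put $\zeta_j=\avg_i(\kappa-f_i)_+$. Then (\ref{exc}) holds because $0\le x_i\le1$. By (\ref{time}) and $b_j\to\infty$, we have $\limsup_j\zeta_j\le4J\omega_l$ for every $l$. So $\zeta_j\to0$.
\end{proof}

\begin{lemma}\label{l7}
On $\Omega_j$ we have $E_{j+1}+\sigma^2\le51(E_j+\sigma^2)$. Moreover, there is a constant $\Gamma\ge1$ with the following property. If $\Omega_j$ occurs, $L_j\le L$, (\ref{exc}) holds, and
\begin{equation}\label{small}
\zeta_j\le\vartheta:=10^{-5}\alpha,\qquad \Gamma\eta_jQ_j\le1/500,
\end{equation}
then
\begin{equation}\label{contract}
E_{j+1}\le E_j/64+C\chi s\eta_j .
\end{equation}
\end{lemma}
\begin{proof}
The lower right block of $X^*$ has rank at most two. So the truncation in $\Pi$ at most doubles the operator norm error of that block, and leaves an error of rank at most four. The off-diagonal blocks contribute twice their Euclidean error to the nuclear norm. On $\Omega_j$ it follows that
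\begin{equation}\label{proj}
E_{j+1}\le10\avg_i|\Delta_i|=10R\avg_ix_i\le50(E+\rho_j).
\end{equation}
As $\rho_j\le\sigma^2$, this proves the first claim.

Let $\Lambda=L/\vartheta$. Call $k\in\B_i$ \emph{typical} if $(\theta_2^{*\top}\phi_k)^2\le\Lambda\|\theta_2^*\|^2$ and $(\tilde\theta_i^\top\phi_k)^2\le\Lambda\|\tilde\theta_i\|^2$. Since $\avg_i\|S_i\|\le L$, at most a fraction $2\vartheta$ of the samples of the stage are not typical. For a typical sample,
\[
\sigma(\sigma+|\mu_k-a_k|)\le\sqrt\Lambda\,(s+\iota\sigma R)\le C(R+s).
\]
Suppose that in addition $x_i\ge\vartheta$ and $|e_k|\ge\kappa c_*|\Delta_i|$. Then $|e_k|\ge\kappa c_*\vartheta R$, and Lemma \ref{l1} gives $m_ke_k\ge R^2/(C(R+s))$. The fraction of such samples is therefore at most $C\bar D(R+s)/R^2$. The batches with $x_i<\vartheta$ contribute at most $\vartheta$ to $\avg_ix_if_i$. By (\ref{drift}),
\[
\avg_ix_if_i\le3\vartheta+C\eta Q\,(R+s)/R .
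\]
Combine this with (\ref{exc}), (\ref{proj}), $\zeta_j\le\vartheta$ and $\rho_j\le s\eta$. We obtain
\begin{equation}\label{pre}
E_{j+1}\le40\vartheta R/\alpha+C\eta Q(R+s)\le E/500+\Gamma\eta Q\,(E+s),
\end{equation}
which defines $\Gamma$. By (\ref{small}), $\Gamma\eta QE\le E/500$. For the remaining term put $a=1000\Gamma\eta s$. Since $1+E/\rho_j\le(1+a/\rho_j)(1+E/a)$ and $s/\sigma^2=1+\|\theta_2^*\|/\sigma$,
\[
Q\le3+\log_2(1+1000\Gamma s/\sigma^2)+2E/a\le C\chi+2E/a .
\]
Thus $\Gamma\eta Qs\le C\chi s\eta+E/500$, and (\ref{contract}) follows from (\ref{pre}).
\end{proof}

\subsection{Proofs of Theorem \ref{t1} and Theorem \ref{t3}(a)}
Since $b_j>b\ge h$, Lemmas \ref{l5} and \ref{l6}(a) and (\ref{sum}) show that, with probability at least $1-\delta$, both $\Omega_j$ and (\ref{exc}) hold for all $j$. We work on this event.

\textbf{Step 1: The initial stages.} Lemma \ref{l7} gives $E_j+\sigma^2\le51^je^q\sigma^2$, and hence $Q_j\le7(j+q)$. Also $j=2J\log_2(1/\eta_j)\le6J\eta_j^{-1/2}$, so $\eta_jQ_j\le49Jq\,\eta_j^{1/2}$. Since $\zeta_j=\eta_j^2$, there is a constant $C_1\ge2$ such that (\ref{small}) holds whenever $\eta_j\le(C_1Jq)^{-2}$. Let $j_0$ be the first such index. Then $\eta_{j_0}^{-2}\le2(C_1Jq)^4$.

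\textbf{Step 2: Contraction.} Let $n$ satisfy (\ref{burn}), and let $t_j\le n<t_{j+1}$. By (\ref{eta}), if the constant in (\ref{burn}) is large enough, then $\eta_j^{-2}\ge\eta_{j_0}^{-6}2^{q/J}$. This means that $j\ge3j_0+q$. Iterate (\ref{contract}) over the stages $j_0,\dots,j-1$, using $\eta_{l}\le\sqrt2\,\eta_{l+1}$:
\[
E_j\le64^{-(j-2j_0)}e^q\sigma^2+C\chi s\eta_j .
\]
For $j\ge3j_0+q$, the first term is at most $2^{-j/2}\sigma^2\le s\eta_j$. Hence
\begin{equation}\label{Ej}
E_j\le C\chi\,\sigma(\sigma+\|\theta_2^*\|)\,\varepsilon_n .
\end{equation}

\textbf{Step 3: The outputs.} The output at time $n$ is computed from $\hat X_j$, and
\begin{equation}\label{out}
\|\theta_{n,1}-\theta_1^*\|\le E_j,\qquad\|Z-\theta_2^*\theta_2^{*\top}\|\le E_j+\iota\,(2\|\theta_1^*\|+E_j)E_j .
\end{equation}
If $\iota=0$, Lemma \ref{l4} gives $\dist(\beta_n,\beta^*)\le\min\{2\sqrt{E_j},4E_j/\|\beta^*\|\}$. By (\ref{Ej}), the second term yields the second branch of (\ref{main}). If $\|\beta^*\|\le\sigma$, the first term yields the first branch. If $\|\beta^*\|>\sigma$, the first branch follows from the second, because $\varepsilon_n\le1$. This proves Theorem \ref{t1}.

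If $\iota=1$, then $E_j\le C\chi\sigma\varepsilon_n\le C$, because $\chi\sigma\le\sigma+\|\theta_2^*\|\le B$. Theorem \ref{t3}(a) now follows from (\ref{out}) and Lemma \ref{l4}. \hfill$\blacksquare$

\subsection{Proofs of Theorem \ref{t2} and Theorem \ref{t3}(b)}
\textbf{Step 1: Almost sure convergence.} We have $\|S_i\|^2\le\avg_{k\in\B_i}\|\phi_k\|^4$. So (\ref{mom}) and (\ref{time}) give $\sup_jL_j<\infty$ a.s. Lemma \ref{l7} is a pathwise statement and may be applied with $L=1+\sup_jL_j$. By the Borel--Cantelli lemma and Lemma \ref{l6}, a.s. both $\Omega_j$ and (\ref{exc}) hold for all large $j$, with $\zeta_j\to0$. Here no relation between $h$ and $b$ is needed, since $b_j\to\infty$.

The first part of Lemma \ref{l7} gives $Q_j=O(j)$. Thus (\ref{small}) and (\ref{contract}) hold for all large $j$, and $E_j=O(\eta_j)$. By (\ref{eta}), $E_j=O(n^{-1/2}\log n)$ for $t_j\le n<t_{j+1}$. Now (\ref{out}) and Lemma \ref{l4} give the stated rates for $\theta_{n,1}-\theta_1^*$ and $\dist(\theta_{n,2},\theta_2^*)$. If $\theta_2^*\ne0$, the sign rule in line 11 forbids a jump between small neighborhoods of $\theta_2^*$ and $-\theta_2^*$, so $\theta_{n,2}$ converges. This proves Theorems \ref{t2}(a) and \ref{t3}(b).

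\textbf{Step 2: The EM innovation.} The function $r(\cdot,a)$ is even and $2$-Lipschitz. Let $z$ be a uniform sign independent of $w$, and let $y=z(a+w)$. Then $\E[z|y]=\tanh(ay/\sigma^2)$, so $r(a+w,a)=r(y,a)=\E[w|y]$. Hence
\begin{equation}\label{rid}
\E\,r(a+w,a)=0,\qquad \E[w\,r(a+w,a)]=\sigma^2\cJ(a)\le\sigma^2 .
\end{equation}
The function $\cJ$ is even and continuous, and it is positive for $a\neq0$. If $x^\top Mx=0$, then $(x^\top\bar\phi_0)(\beta^{*\top}\bar\phi_0)=0$ a.s., which forces $x=0$ by Assumption \ref{a3}. So $M>0$.

Let $\bar r(a,\mu)$ and $U(a,\mu)$ be the mean and the variance of $r(\mu+w,a)$. Both are continuous and even in $\mu$, with $U\le4\sigma^2$ and $U(a,a)=\sigma^2\cJ(a)$. Gaussian integration by parts gives $\partial_\mu\bar r=\sigma^{-2}\E[w\,r]$ and $|\partial^2_\mu\bar r|=\sigma^{-2}|\E[w\,\partial_yr]|\le2/\sigma$. By (\ref{rid}) and Taylor's formula,
\begin{equation}\label{taylor}
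|\bar r(a,\mu)-\cJ(a)(\mu-a)|\le(\mu-a)^2/\sigma .
\end{equation}

\textbf{Step 3: Asymptotic normality.} Put $\epsilon_{k+1}=r(y_{k+1},\bar a_k)-\bar r(\bar a_k,\mu_k)$. This is a martingale difference sequence, and its conditional fourth moments are bounded because $r$ is Lipschitz. By evenness, we may replace $\mu_k$ by $\beta_\infty^\top\phi_k$ in $\bar r$ and $U$. Summing (\ref{refine}) and using (\ref{taylor}), we get
\[
P_n^{-1}(\hat\beta_n-\beta_\infty)=P_0^{-1}(\hat\beta_0-\beta_\infty)+\sum_{k<n}\phi_k\epsilon_{k+1}+O\Big(\sum_{k<n}\|\phi_k\|^3\|\beta_k-\beta_\infty\|^2\Big).
\]
By part (a), (\ref{mom}) and summation by parts, the last term is $O(\log^3n)$ a.s.

By (\ref{mom}), the samples with $\|\phi_k\|>c$ contribute $O(c^{-2})$ to time averages of $\|\phi_k\|^2$. On bounded sets, $\cJ$ and $U$ are uniformly continuous. Hence Assumption \ref{a3} and $\beta_k\to\beta_\infty$ give, a.s.,
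\[
\frac1nP_n^{-1}\to M,\qquad\frac1n\sum_{k<n}U(\bar a_k,\mu_k)\phi_k\phi_k^\top\to\sigma^2M .
\]
Also $n^{-2}\sum_{k<n}\|\phi_k\|^4\to0$, which gives the conditional Lindeberg condition. By the martingale central limit theorem \cite[Corollary 3.1]{hh}, $n^{-1/2}\sum_{k<n}\phi_k\epsilon_{k+1}$ converges in distribution to $\mathcal N(0,\sigma^2M)$. (To ensure square integrability, first delete the terms with $\|\phi_k\|>\sqrt n$; a.s. there are none for large $n$.) Theorem \ref{t2}(b) follows. \hfill$\blacksquare$

\section{Conclusion}\label{sec:con}
We have shown that a two-component MLR can be identified in one pass over dependent data, from any initial value, at a cost of the same order as recursive least squares. The error is minimax optimal up to logarithmic factors, at every SNR in the symmetric model and for separated components in the general model. The numerical constants have not been optimized, and we make no claim about practical performance. It remains open to remove the logarithmic factors, to find the sharp dependence on the separation in the general model, and to obtain comparable bounds for an unknown noise variance or more than two components.

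\appendix
\begin{proof}[Proof of Lemma \ref{l1}]
The first three claims follow from (\ref{psi}) and its probabilistic form. Let $u=\nu^2$ with $\nu\ge0$, and let $w'$ be an independent copy of $w$. Since $w-w'$ and $w+w'$ are independent,
\[
m(\mu,u)=\E\sgn\big((\mu+w)^2-(\nu+w')^2\big)=\erf\Big(\frac{\mu-\nu}{2\sigma}\Big)\erf\Big(\frac{\mu+\nu}{2\sigma}\Big).
\]
This has the sign of $e$. By concavity, $\erf(t/2)\ge\frac12\min\{1,t\}$ for $t\ge0$. If $||\mu|-\nu|\ge\sigma$, then $|m|\ge1/4$. Otherwise $|\mu|+\nu\le2|\mu|+\sigma$, and
\[
|m|\ge\frac{|e|}{4\sigma\max\{\sigma,|\mu|+\nu\}}\ge\frac{|e|}{8\sigma(\sigma+|\mu|)} .
\]
For $u<0$ we have $e=\mu^2+|u|>0$ and $m=\erf^2(\mu/(2\sigma))+\min\{1,|u|/\sigma^2\}\ge\frac14\min\{1,e/\sigma^2\}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l2}]
All expectations here are conditional on $\F_k$. By (\ref{res}) and (\ref{g}),
\[
\langle g_k(X),\Delta\rangle=\psi_ke_k+2(\tilde\theta^\top\phi_k)\,\tau,\qquad\tau=w_{k+1}\psi_k-\sigma^2\psi_k' .
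\]
Hoeffding's lemma gives $\E e^{\lambda(\psi_k-m_k)}\le e^{\lambda^2/2}$. Gaussian integration by parts gives $\E\tau=0$, and $|\tau|\le2(|w_{k+1}|+\sigma)$. By symmetrization and convexity,
\[
\E e^{\lambda\tau}\le\E\cosh(2\lambda\tau)\le\tfrac12\E\cosh(8\lambda w_{k+1})+\tfrac12\cosh(8\lambda\sigma)\le e^{\lambda^2(8\sigma)^2/2}.
\]
So the two centered terms are sub-Gaussian with parameters $|e_k|$ and $16\sigma|\tilde\theta^\top\phi_k|$. By H\"older's inequality these parameters add.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l3}]
The lower bound follows from $\cosh t\ge e^{|t|}/2$. Let $A'=\mathrm{diag}(A,-A)$, $H'=\mathrm{diag}(H,-H)$ and $W=e^{A'}/\tr e^{A'}$. The Golden--Thompson inequality $\tr e^{A'+H'}\le\tr(e^{A'}e^{H'})$ gives $\Phi(A+H)-\Phi(A)\le\log\tr(We^{H'})$. In an eigenbasis of $H'$, the diagonal of $W$ is a probability vector. By Hoeffding's lemma, $\log\tr(We^{H'})\le\tr(WH')+\|H\|^2/2$. Finally, $\tr(WH')=\langle\sinh(A),H\rangle/\tr\cosh(A)$.
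\end{proof}

\begin{proof}[Proof of Lemma \ref{l4}]
Weyl's inequality gives $\|Z-\beta'\beta'^\top\|\le E$. For any vectors, $\|xy^\top+yx^\top\|\ge\|x\|\|y\|$. Hence
\[
\|\beta'-\beta\|\,\|\beta'+\beta\|\le2\|\beta'\beta'^\top-\beta\beta^\top\|\le4E .
\]
The smaller factor on the left is $\dist(\beta',\beta)$, and the larger one is at least $\|\beta\|$.
\end{proof}

\begin{proof}[Verification of Examples \ref{ex1} and \ref{ex2}]
We use standard facts on random matrices and concentration from \cite{ver}. By (\ref{sum}), the claim about $L_j$ follows if each batch has $\|S_i\|\le L$ with probability at least $1-e^{-b_j}$.

In Example \ref{ex1}, take an eigenvector of $H$ with eigenvalue $\pm1$. Condition on $\F_k$, $w_{k+1}$ and the component of $\nu_{k+1}$ orthogonal to this eigenvector. Then $|\phi_{k+1}^\top H\phi_{k+1}|=|t^2+c|$, where $c$ is fixed and $t$ is Gaussian with variance one. The set $\{t:|t^2+c|<\kappa\}$ has length at most $2\sqrt{2\kappa}$. Its probability is thus at most $2\sqrt{\kappa/\pi}<1/2$ for $\kappa=1/6$.

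The matrix whose columns are the regressors of a batch equals $\sum_lT^l(U_l+V_l)$. The columns of $U_l$ are delayed inputs, and those of $V_l$ are delayed innovations, with zeros before the initial time. We have $\|U_l\|\le c_\pi\sqrt{b_j}$ and $\E\|V_l\|\le\sqrt d+\sqrt{b_j}\le2\sqrt{b_j}$. The norm $\|\sum_lT^lV_l\|$ is a $c_T$-Lipschitz function of the innovations. By Gaussian concentration, it exceeds $4c_T\sqrt{b_j}$ with probability at most $e^{-2b_j}$. This gives the stated $L$.

In Example \ref{ex2}, let $m_4>1$ be the fourth moment of an entry, and let $\|\cdot\|_F$ be the Frobenius norm. Expansion gives
\[
\E(\phi^\top H\phi)^2\ge(\tr H)^2+\min\{2,m_4-1\}\|H\|_F^2 .
\]
The Hanson--Wright inequality gives $\E(\phi^\top H\phi)^4\le C(|\tr H|+\|H\|_F)^4$. Assumption \ref{a2} follows from the Paley--Zygmund inequality. Finally, a $d\times b_j$ matrix with such entries has norm at most $C\sqrt{b_j}$ with probability at least $1-e^{-b_j}$.
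\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
By scaling, let $\sigma=1$. Let $\beta,\beta'$ have norm $\omega$. By convexity, the Kullback--Leibler divergence between the laws of one sample is at most $\|\beta-\beta'\|^2/2$.

As a function of $u=(\beta^\top\phi)^2$, the log-likelihood is $-u/2+\log\cosh\sqrt{uy^2}$, up to a term free of $u$. The function $\log\cosh\sqrt t=\sum_{l\ge1}\log\big(1+t/(\pi^2(l-\frac12)^2)\big)$ has second derivative in $[-1/6,0]$ for $t\ge0$. The score has mean zero by (\ref{rid}). So the divergence is also at most $\E[(u-u')^2y^4]/12$, which is at most $C\omega^2\|\beta-\beta'\|^2$ if $\omega\le1$.

Put $\epsilon=c_1(1+1/\omega)\sqrt{d/n}$. For $c_1\le1/4$ we have $\epsilon\le\omega/2$. Consider the parameters $(\sqrt{\omega^2-\epsilon^2},\epsilon x)$, where $x$ ranges over a $\frac12$-separated subset of the unit sphere of $\R^{d-1}$ with at least $e^{c_2d}$ points. They are $\epsilon/2$-separated in $\dist$. Their pairwise divergences for $n$ samples are at most $Cn\epsilon^2\min\{1,\omega^2\}\le4Cc_1^2d$. For small $c_1$ and large $d_0$, Fano's inequality gives the claim with $c=c_1/4$.
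\end{proof}

\begin{proof}[Proof of Proposition \ref{slow}]
Write $\beta_k$ for $\beta_k^{\rm EM}$, and let $P_{k+1}=(P_0^{-1}+\sum_{t\le k}\phi_t^2)^{-1}$, so that $kP_{k+1}\to1$ a.s. The recursion of \cite{llg23} reads
\[
\beta_{k+1}=\beta_k(1+\tau_k),\qquad\tau_k=P_{k+1}\phi_k^2\big[w_{k+1}^2\Theta(\beta_k\phi_kw_{k+1})-1\big],\qquad\Theta(t)=\frac{\tanh t}t .
\]
Since $\max\{0,1-t^2/3\}\le\Theta(t)\le1$, we have $\tau_k>-1$, $\sum_k\tau_k^2<\infty$ a.s., and
\[
\tau_k\ge P_{k+1}\phi_k^2(w_{k+1}^2-1)-\tfrac13P_{k+1}\beta_k^2\phi_k^4w_{k+1}^4 .
\]
The first terms are martingale differences with summable conditional variances, so their series converges a.s. On the event $\sum_k\beta_k^2/k<\infty$, the second terms are a.s. summable, because the nonnegative variables $\beta_k^2\phi_k^4w_{k+1}^4/k$ have conditional means $9\beta_k^2/k$ given the earlier samples. As $\log(1+\tau_k)\ge\tau_k-\tau_k^2$ for large $k$, we get $\inf_k|\beta_k|>0$ a.s. on that event. This contradicts $\sum_k\beta_k^2/k<\infty$, so the event has probability zero.
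\end{proof}

\end{document}
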